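\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,framed,times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\CONGEST}{\ensuremath{\mathsf{CONGEST}}}
\newcommand{\LOCAL}{\ensuremath{\mathsf{LOCAL}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\polylog}{polylog}

\title{Distributed $\widetilde O(\Delta/\log^2\Delta)$-Approximation of\\ Maximum Independent Set with Small Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that maximum weight independent set (MaxIS) can be approximated within a factor $O(\Delta\log\log\Delta/\log^2\Delta)$, with high probability, in $\polylog n$ rounds of the \CONGEST\ model. This holds for all graphs with $n$ nodes, maximum degree $\Delta\ge4$ and polynomially bounded integer weights. The algorithm of Bar-Yehuda, Censor-Hillel, Ghaffari and Schwartzman and its later improvements have ratio $\Theta(\Delta)$ on general graphs. Our ratio is optimal for $\polylog n$ rounds up to the $\log\log\Delta$ factor, if the Unique Games Conjecture holds and NP has no circuits of quasi-polynomial size.

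We also give, for every integer $1\le k\le\log\Delta$, an $O(k^9)$-round \CONGEST\ algorithm whose ratio is $O(\Delta/k)$ in expectation. At $k=\lfloor\log\Delta\rfloor$ this matches the known lower bound on the ratio of algorithms whose running time does not depend on $n$.

Both algorithms are randomized and use the unrestricted local computation that the model allows.
\end{abstract}

\section{Introduction}

How heavy an independent set can a network find in itself, using few rounds and short messages? We study this question in the \CONGEST\ model, where every edge carries $O(\log n)$ bits in each synchronous round. Bar-Yehuda, Censor-Hillel, Ghaffari and Schwartzman~\cite{BCGS17} obtained a $\Delta$-approximation for MaxIS in $O(\mathtt{MIS}(G)\log W)$ rounds, where $\mathtt{MIS}(G)$ is the time to find a maximal independent set and $W$ is the largest weight. Later work reduced the running time and the leading constant. To our knowledge, no polylogarithmic-round \CONGEST\ algorithm with ratio $o(\Delta)$ was known for general graphs. We give two, shown in Table~\ref{tab:results}.

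\begin{table}[htbp]
\centering
\begin{tabular*}{\linewidth}{@{}l@{\extracolsep{\fill}}ccr@{}}
\toprule
Reference & Approximation & Rounds & Guarantee\\
\midrule
\cite{BCGS17} & $\Delta$ & $O(\mathtt{MIS}(G)\log W)$ & as for the MIS\\
\cite{BHR18} & $\approx0.529\,\Delta$ & $1$ & expectation\\
\cite{KKSS20} & $(1+\eps)\Delta$ & $\mathrm{poly}(\log\log n)/\eps$ & w.h.p.\\
\cite{FGGKR23} & $(1+\eps)\Delta$ & $O(\log^2\Delta\log\frac1\eps+\log^*n)$ & deterministic\\
\midrule
Theorem~\ref{thm:local} & $O(\Delta/k)$, for $k\le\log\Delta$ & $O(k^9)$ & expectation\\
Theorem~\ref{thm:main} & $O(\Delta\log\log\Delta/\log^2\Delta)$ & $\polylog n$ & w.h.p.\\
\bottomrule
\end{tabular*}
\caption{MaxIS on general graphs in \CONGEST. The last two rows use local computation exponential in $\Delta$.}
\label{tab:results}
\end{table}

Throughout, weights are positive integers bounded by $\mathrm{poly}(n)$, the nodes know $n$ and $\Delta$, and randomness is private. We write $\OPT$ for the largest weight of an independent set, and $\log$ for the binary logarithm.

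\subsection{Our Results, Part I: Sublinear Ratios in Few Rounds}

\paragraph{An $O(\Delta/k)$-approximation in $O(k^9)$ rounds.}
For every constant $\eps>0$ and all large enough $\Delta$, our first algorithm gives an $\eps\Delta$-approximation in expectation in a constant number of rounds. In $\polylog\Delta$ rounds its ratio is $O(\Delta/\log\Delta)$. This is optimal for local algorithms: for some constant $c>0$, every algorithm with $c\log_\Delta n$ rounds has ratio $\Omega(\Delta/\log\Delta)$, even with randomness and unbounded messages (\cite{Alon10}, \cite[Theorem~5]{BHR18}).

\paragraph{Method outline.}
We start from a random process of Johansson~\cite{Joh96} for graphs whose neighborhoods have small chromatic number. A marked node either joins the solution, or picks a color class of its neighborhood and raises the marking probabilities in that class. In our setting the neighborhoods need not have good colorings. Moreover, a neighborhood can span $\Theta(\Delta^2)$ edges, while its center receives only $\Delta$ messages per round.

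We let each neighbor report a few random edges, and the center colors this sample greedily, heaviest class first. The classes are then almost independent in the true graph. The $i$-th class is picked with probability proportional to $1/i^2$. With this choice, every loss that the process inflicts on an optimal solution can be charged to weight that the algorithm collects, so no assumption on the graph is needed.

\subsection{Our Results, Part II: A Nearly Optimal Ratio}

\paragraph{An $O(\Delta\log\log\Delta/\log^2\Delta)$-approximation in $\polylog n$ rounds.}
Our main theorem improves the ratio of~\cite{BCGS17,KKSS20,FGGKR23} by a factor $\Omega(\log^2\Delta/\log\log\Delta)$, and holds with high probability. Under the complexity assumptions in the abstract, no $\polylog n$-round \CONGEST\ algorithm has ratio $o(\Delta/\log^2\Delta)$ (Observation~\ref{obs:hard}). The gain is asymptotic in $\Delta$ and it costs time: the hidden constant and the exponent of $\log n$ are large, and we have not optimized them.

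\paragraph{Method outline.}
The process of Part~I collects weight in proportion to the total weight that is still alive. If it collects little, then the optimal solution makes up a noticeable share of what survives. In that case a semidefinite program, which we solve in \CONGEST, yields random hyperplanes that reduce the degrees faster than they reduce the optimum. We alternate the two steps $O(\log\log\Delta)$ times, and show that some stage has a heavy output in expectation. This expectation may be due to rare events. To get high probability, we steer the entire execution towards selecting one random node.

\subsection{Related Work}

In the \LOCAL\ model, where messages are unbounded, $\polylog n$ rounds suffice for a $(1+\eps)$-approximation~\cite{GKM17}. In \CONGEST, small constant ratios need polynomially many rounds~\cite{EGK20}. Better ratios than $\Theta(\Delta)$ are known for graphs of small arboricity~\cite{KKSS20,Gil23,FK25}.

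Sequentially, Halperin~\cite{Hal02} obtained the ratio $O(\Delta\log\log\Delta/\log\Delta)$, building on the vector colorings of Karger, Motwani and Sudan~\cite{KMS98}. The work closest to ours is by Bansal, Gupta and Guruganesh~\cite{BGG15}. They obtain the ratio $O(\Delta(\log\log\Delta)^2/\log^2\Delta)$ in sequential time $2^{O(\Delta)}\mathrm{poly}(n)$, and the idea of combining semidefinite rounding with Johansson's process is theirs. Their algorithm solves a global relaxation with a variable for every subset of every neighborhood. Our contribution is to reach such a ratio with small messages and few rounds.

The update rule of the process, and the use of energy and entropy to analyze it, are due to Johansson (see the account in~\cite{BGG15}). Martinsson and Steiner~\cite{MS25} and Dhawan~\cite{Dha26} analyze related processes that produce a single independent set. Dhawan's version, which picks a uniformly random class of a proper coloring of the neighborhood, is the nearest to ours. Sampling a few edges per node was studied for connectivity in~\cite{HKTZZ19}. Our semidefinite solver follows the framework of Arora and Kale~\cite{AK16}. Steering is a size-biased change of measure, as used for branching processes in~\cite{LPP95}.

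\section{Local MaxIS approximation}
\label{sec:local}

Subsection~\ref{sec:process} describes the process, in the generality needed for both theorems. Subsection~\ref{sec:guarantee} states its guarantee and derives the first theorem.

\subsection{Reweighting via sampled neighborhoods}
\label{sec:process}

The input is a subgraph $H$ of maximum degree at most $d\le\Delta$, and integers $h,T\ge1$ and $R\ge8$ with $R2^h\le d$. Each node $u$ holds a \emph{multiplier} $m_u$, initially $1$, and is \emph{live} while $m_u>0$. Define the \emph{effective degree} of a node and the \emph{mass} of a set by
\[
D_u=\frac1d\sum_{v\in N_H(u)}m_v,\qquad \mu(X)=\sum_{u\in X}w(u)m_u .
\]
The \emph{cost} of an edge $uv$ is $c(uv)=(w(u)+w(v))m_um_v$, and $c(X)$ is the total cost of the edges of $H[X]$. Let $s=\lceil25R^6\ln(10R^3(R+1))\rceil$.

\begin{framed}
\noindent\textbf{Algorithm 1: The Reweighting Process.} Start with $S=\emptyset$ and repeat $T$ times.
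\begin{enumerate}
\item Each node $v$ is marked independently with probability $m_v/(Rd)$. For marked $v$, let $U_v$ be the set of live unmarked nodes whose only marked neighbor is $v$.
\item Each non-isolated node of $H[U_v]$ draws $s$ of its edges in $H[U_v]$, independently and with probability proportional to cost, and reports them to $v$. Let $F_v$ be the graph on $U_v$ formed by the reported edges.
\item For $i=1,\dots,R$, node $v$ lets the \emph{class} $A_{v,i}$ be an independent set of maximum mass in $F_v-(A_{v,1}\cup\dots\cup A_{v,i-1})$. Classes may be empty.
\item Each marked $v$ picks the index $i\in\{1,\dots,R\}$ with probability $1/(4i^2)$, and the index $0$ with the remaining probability, which exceeds $1/2$. If it picks $0$ and has no marked neighbor, it joins $S$.
\item If $v$ picked $i\ge1$, each $u\in A_{v,i}$ multiplies $m_u$ by $4i^2$. Every other node that is marked or has a marked neighbor sets its multiplier to $0$.
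\item The effective degrees are recomputed. All nodes with $m_u>2^h$ or $D_u>4$ set $m_u=0$.
\end{enumerate}
\end{framed}

When a node joins $S$, none of its neighbors is marked, and all of them stop being live. Thus $S$ is always independent. Between iterations, every live node satisfies
\begin{equation}\label{eq:inv}
1\le m_u\le2^h\qquad\text{and}\qquad D_u\le4.
\end{equation}
Multipliers are integers of $O(\log n)$ bits. For Step~2, a node needs only the weight, the multiplier and the marked neighbor of each of its neighbors, and it then sends $s$ identifiers over one edge. So the process takes $O(Ts)$ rounds.

The classes have the following two properties (see Appendix~\ref{app:local} for the proof).

\begin{lemma}\label{lem:classes}
Fix the multipliers and the marks of an iteration, and let $v$ be marked.
\begin{enumerate}
\item[(a)] For every independent set $I$ of $H$ and every $i\le R$, the nodes of $I\cap U_v$ outside $A_{v,1},\dots,A_{v,i-1}$ have mass at most $\mu(U_v)/i$.
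\item[(b)] $\E\big[\sum_{i\le R}c(A_{v,i})\big]\le c(U_v)/R^3$.
\end{enumerate}
\end{lemma}

\subsection{The approximation guarantee}
\label{sec:guarantee}

The next lemma says that if the output is light, then little mass survives, and yet each independent set keeps much of its mass. It is also proved in Appendix~\ref{app:local}.

\begin{lemma}\label{lem:process}
Let $a=\E[w(S)]$, and let $\mu_T$ be the mass at the end of Algorithm~1. Then
\begin{equation}\label{eq:total}
w(V(H))\le4Rda\qquad\text{and}\qquad\E[\mu_T(V(H))]\le\frac{4Rda}{T}.
\end{equation}
Moreover, every independent set $I$ of $H$ satisfies
\begin{equation}\label{eq:survive}
\E[\mu_T(I)]\ge\frac34w(I)-\frac{116\,da}{R}-\min\Big\{\frac{80\,da}{h},\ \frac{4T\log(4R^2)}{Rh}\,w(I)\Big\}.
\end{equation}
\end{lemma}

Comparing the two bounds gives the result of this section.

\begin{theorem}\label{thm:local}
For every integer $1\le k\le\log\Delta$, there is a randomized $O(k^9)$-round \CONGEST\ algorithm, with unrestricted local computation, that outputs an independent set $S$ with $\E[w(S)]=\Omega(k/\Delta)\cdot\OPT$.
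\end{theorem}

\begin{proof}
For $k<16$, use the one-round algorithm of~\cite{BHR18}, whose expected weight is $\Omega(w(V)/\Delta)$. Otherwise run Algorithm~1 on $G$ with $d=\Delta$, $R=h=\lfloor k/2\rfloor$ and $T=h^2$. Then $R2^h\le4^h\le\Delta$ and $Ts=O(k^9)$. For an optimal $I$, Lemma~\ref{lem:process} gives
\[
\frac34\OPT-\frac{196\,\Delta a}{h}\le\E[\mu_T(I)]\le\frac{4\Delta a}{h}.
\]
Hence $a\ge3h\cdot\OPT/(800\Delta)$.
\end{proof}

\section{Nearly Optimal MaxIS Approximation}
\label{sec:global}

In Subsections~\ref{sec:vector}--\ref{sec:steer} we work inside a \emph{cluster}, that is, a subnetwork with a given rooted spanning tree of depth $O(\log n)$. Broadcasts and sums over a cluster take $O(\log n)$ rounds. We also assume there that $\Delta$ exceeds a large absolute constant. Subsection~\ref{sec:general} removes both assumptions.

\subsection{Distributed partial vector coloring}
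\label{sec:vector}

Any graph splits into a part with a good vector coloring and a part with no heavy independent set. Appendix~\ref{app:global} shows that such a split can be found with small messages.

\begin{lemma}\label{lem:vector}
Let $H$ be a subgraph of a cluster, with positive integer node weights $\mu$ bounded by $\mathrm{poly}(n)$, and let $2\le r\le\log n$ be an integer. In $\polylog n$ rounds, the cluster can compute a random set $U\subseteq V(H)$ and unit vectors $(y_u)_{u\in U}$ of dimension $\polylog n$, with $y_u$ known to $u$, such that:
\begin{enumerate}
\item[(a)] $\ip{y_u}{y_v}\le-1/(2r)$ for every edge $uv$ of $H[U]$;
\item[(b)] $\E[\mu(I\setminus U)]\le81\,\mu(V(H))/r$ for every independent set $I$ of $H$.
\end{enumerate}
\end{lemma}

\subsection{Alternating reweighting with random hyperplanes}
\label{sec:stages}

Let $h_0$ be the largest power of two that is at most $(\log\Delta)/42$. Put $h_j=h_0/2^j$, and define $J$ by $h_J=8$. Set
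\[
R_j=h_j^2,\qquad T_j=\Big\lfloor\frac{h_j^3}{80\log h_j}\Big\rfloor\ge1,\qquad q_j=2^{-19h_j},\qquad d_0=\Delta,\qquad d_{j+1}=\frac{q_jd_j}{32}.
\]
Since $19h_j+5\le20h_j$ and $\sum_jh_j\le2h_0$, we have $d_j\ge\Delta2^{-40h_0}\ge2^{2h_0}\ge R_j2^{h_j}$ for all $j\le J$. So these are valid parameters for Algorithm~1.

\begin{framed}
\noindent\textbf{Algorithm 2: The Staged Process.} The input is a set $V_0$ of nodes of the cluster. Stage $j=0,\dots,J$ is as follows, except that stage $J$ ends after Step~1.
\begin{enumerate}
\item Run Algorithm~1 on $G[V_j]$ with parameters $d_j,h_j,R_j,T_j$. Call its output $S_j$.
\item Apply Lemma~\ref{lem:vector} to the graph induced by the live nodes, with their final masses as weights and $r=h_j$. This gives $U$ and the vectors $y_u$.
\item The root broadcasts $18h_j$ independent standard Gaussian vectors. Each $u\in U$ tosses a coin with heads probability $m_u/2^{h_j}$. It is \emph{kept} if the coin shows heads and $y_u$ has positive inner product with all the broadcast vectors.
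\item Let $V_{j+1}$ consist of the kept nodes that have at most $d_{j+1}$ kept neighbors.
\end{enumerate}
\end{framed}

We analyze exact Gaussians here, and round them in the proof of Lemma~\ref{lem:steer}. Write $a_j=\E[w(S_j)]$ and $a=\max_ja_j$.

\begin{lemma}\label{lem:stages}
Every independent set $I\subseteq V_0$ satisfies $a=\Omega\big(\frac{\log^2\Delta}{\Delta\log\log\Delta}\big)\cdot w(I)$.
\end{lemma}

\begin{proof}
Let $p_j=\E[w(I\cap V_j)]/d_j$. Consider stage $j$, write $h=h_j$, and let $\mu$ be the mass after Step~1. We have $\log(4R_j^2)\le5\log h$, so $4T_j\log(4R_j^2)/(R_jh)\le1/4$. Also $T_j\ge h^3/(160\log h)$. Apply Lemma~\ref{lem:process} conditionally on $V_j$, and then take expectations:
\begin{equation}\label{eq:stage}
\frac{\E[\mu(V_j)]}{d_j}\le\frac{640\,a\log h}{h},\qquad\frac{\E[\mu(I\cap V_j)]}{d_j}\ge\frac{p_j}2-\frac{116\,a}{h^2}.
\end{equation}
For $j=J$ we have $h=8$, and \eqref{eq:stage} gives $p_J=O(a)$.

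Now let $j<J$, and condition on everything up to Step~2. A node $u\in U$ is kept with probability $q_jm_u$. For an edge $uv$ inside $U$, a Gaussian vector has positive inner product with both $y_u$ and $y_v$ with probability
\[
\frac14+\frac{\arcsin\ip{y_u}{y_v}}{2\pi}\le\frac14\Big(1-\frac1{\pi h}\Big).
\]
So both are kept with probability at most $q_j^2m_um_ve^{-18/\pi}\le q_j^2m_um_v/256$. By \eqref{eq:inv}, given that $u$ is kept, its expected number of kept neighbors is at most $4q_jd_j/256=d_{j+1}/2$. Markov's inequality gives
\[
\Pr[u\in V_{j+1}]\ge q_jm_u/2=16\,m_ud_{j+1}/d_j .
\]
Together with Lemma~\ref{lem:vector}(b) and \eqref{eq:stage}, this yields, for an absolute constant $K$,
\[
p_{j+1}\ge\frac{16\,\E[\mu(I\cap U)]}{d_j}\ge\frac{16}{d_j}\Big(\E[\mu(I\cap V_j)]-\frac{81}{h}\E[\mu(V_j)]\Big)\ge8p_j-4^j\,\frac{Ka\log h_0}{h_0^2}.
\]
Unrolling this recurrence and using $8^{-J}=(8/h_0)^3$, we get
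\[
\frac{w(I)}\Delta=p_0\le8^{-J}p_J+\frac{Ka\log h_0}{h_0^2}\sum_{j\ge0}\frac{4^j}{8^{j+1}}=O\Big(\frac{a\log h_0}{h_0^2}\Big).
\]
The lemma follows, as $h_0=\Theta(\log\Delta)$.
\end{proof}

\subsection{From expectation to constant probability}
\label{sec:steer}

Repeating Algorithm~2 a polylogarithmic number of times need not help. For example, if the vectors point in only a few directions, then $V_1$ is empty except with probability $\Delta^{-\Omega(1)}$. We therefore change the distribution.

Given a node $\rho\in V_0$, a stage $j$ and an iteration $t\le T_j$, the \emph{steered run} is Algorithm~2 with the following choices forced.
\begin{itemize}
\item In all iterations before iteration $t$ of stage $j$, including those of earlier stages, if $\rho$ lies in a class $A_{v,i}$ then $v$ picks $i$.
\item In each stage before $j$, if $\rho\in U$ then its coin shows heads, and each Gaussian vector $g$ with $\ip g{y_\rho}<0$ is replaced by $-g$.
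\item In iteration $t$ of stage $j$, node $\rho$ is marked if it belongs to $V_j$ and is live.
\end{itemize}
To implement this, $\rho$ notifies $v$ and broadcasts the signs. The output $S_j$ is still always independent.

\begin{lemma}\label{lem:steer}
In $\polylog n$ rounds, the cluster can compute an independent subset of $V_0$ whose weight is at least $a/2$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
Assume $V_0\neq\emptyset$, and fix $j$ with $a_j=a$. Let $P$ be the law of the ordinary run and $Q_{\rho,t}$ the law of the steered run. Let $B_{\rho,t}$ be the event that $\rho$ joins $S_j$ in iteration $t$.

Given the past, a forced choice has its ordinary law conditioned on the favorable outcome, and every other choice has its ordinary law. On $B_{\rho,t}$ all the favorable outcomes occur. So on this event, the density of $P$ with respect to $Q_{\rho,t}$ is the product of their ordinary conditional probabilities.

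Within one stage, the probabilities of the forced class choices multiply to $1/m_\rho$, where $m_\rho$ is the multiplier that they produce. Hence a stage $i<j$ contributes $m_\rho^{-1}\cdot m_\rho2^{-h_i}\cdot2^{-18h_i}=q_i$, and stage $j$ contributes $m_\rho^{-1}\cdot m_\rho/(R_jd_j)$. The density on $B_{\rho,t}$ is therefore the constant
\[
\frac{q_0\cdots q_{j-1}}{R_jd_j}=\frac{32^j}{R_j\Delta}.
\]
Let $\mathcal G$ be the event $w(S_j)\ge a/2$. Let $Q$ be the mixture of the laws $Q_{\rho,t}$ in which $\rho$ is drawn proportionally to weight and $t$ is uniform. Then
\[
\frac a2\le\E_P[w(S_j)\mathbf 1_{\mathcal G}]=\sum_{\rho,t}w(\rho)\,P(\mathcal G\cap B_{\rho,t})\le\frac{32^jT_j}{R_j\Delta}\,w(V_0)\,Q(\mathcal G).
\]
Here $32^j\le h_0^5$ and $T_j/R_j\le h_0$, while $w(V_0)\le4h_0^2\Delta a$ by \eqref{eq:total} for stage~$0$. Thus $Q(\mathcal G)\ge1/(8h_0^8)$.

The cluster draws $\rho$ by descending its tree according to subtree weights, and the root draws $t$ after guessing $j$ uniformly from the $J+1\le h_0$ stages. Such a trial succeeds with probability at least $1/(8h_0^9)$.

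For the broadcast, we round the Gaussian coordinates to multiples of $n^{-3}$ in $[-n,n]$. The inner product of a unit vector with an exact Gaussian vector is a standard normal variable, and at most $n\polylog n$ such products are examined. So rounding changes some sign with probability at most $\polylog(n)/n^2\le1/n$. As $n>2^{42h_0}$, a trial still succeeds with probability at least $1/(16h_0^9)\ge1/\log^9\Delta$. The cluster makes $\lceil\log^9\Delta\rceil$ independent trials and keeps the heaviest output.
\end{proof}

\subsection{General networks}
\label{sec:general}

We use the standard clustering by exponential shifts~\cite{MPX13,MPVX15,EN16}. In $O(\log n)$ rounds of \CONGEST, it partitions the nodes into parts that w.h.p.\ are clusters in the above sense. Each node is \emph{interior}, meaning that all its neighbors lie in its own cluster, with probability at least $1/2$.

\begin{theorem}\label{thm:main}
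There is a randomized $\polylog n$-round \CONGEST\ algorithm, with unrestricted local computation, that w.h.p.\ computes an $O(\Delta\log\log\Delta/\log^2\Delta)$-approximation for MaxIS on every graph with maximum degree $\Delta\ge4$ and positive integer weights bounded by $\mathrm{poly}(n)$.
\end{theorem}

\begin{proof}
If $\Delta$ is below the absolute constant assumed above, use the $O(\log n\log W)$-round $\Delta$-approximation of~\cite{BCGS17}. Otherwise, start with $S=\emptyset$ and perform $\Theta(\log n)$ phases. In each phase we draw a new clustering. Every cluster $X$ applies Lemma~\ref{lem:steer} to its interior nodes and obtains a set $S_X$. If $w(S_X)>w(S\cap X)$, it replaces $S\cap X$ by $S_X$.

Since $S_X$ has no neighbors outside $X$, the set $S$ remains independent. Its weight never decreases, and after a phase it is at least $\sum_Xw(S_X)$.

Fix an optimal set $I$. In a given phase, let $Z$ be the weight of the nodes of $I$ that are interior to a cluster in which Lemma~\ref{lem:steer} succeeds. Then $\E[Z]\ge\OPT/4$ and $Z\le\OPT$, so $Z\ge\OPT/8$ with probability at least $1/8$. The phases are independent, so w.h.p.\ this happens in one of them. In that phase, Lemma~\ref{lem:stages} gives $\sum_Xw(S_X)=\Omega\big(\frac{\log^2\Delta}{\Delta\log\log\Delta}\big)\cdot\OPT$.
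\end{proof}

Although local computation is free, sequential hardness limits how far this ratio can be improved. The short proof is in Appendix~\ref{app:global}.

\begin{observation}\label{obs:hard}
Assume the Unique Games Conjecture, and that NP has no circuits of size $2^{\polylog n}$. There is $c>0$ such that, for every large enough constant $\Delta$, no $\polylog n$-round \CONGEST\ algorithm finds a $(c\Delta/\log^2\Delta)$-approximation for MaxIS with probability at least $2/3$.
\end{observation}

\section{Discussion}

For round complexities that do not depend on $n$, the best expected ratio for MaxIS in \CONGEST\ is $\Theta(\Delta/\log\Delta)$. With $\polylog n$ rounds, almost another logarithmic factor can be gained.

The remaining $\log\log\Delta$ comes from the term $\log(4R^2)$ in \eqref{eq:survive}, and we do not know how to remove it. It is also open whether these ratios can be reached in as few rounds deterministically, or with polynomial local computation. Step~3 of Algorithm~1 is the only step that takes exponential time. Finally, can a ratio $o(\Delta)$ be obtained with high probability in the $\mathrm{poly}(\log\log n)$ rounds of~\cite{KKSS20}?

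\appendix
\section{Deferred Proofs}

\subsection{Proofs for Section~\ref{sec:local}}
\label{app:local}

\begin{proof}[Proof of Lemma~\ref{lem:classes}]
(a) The classes are disjoint and their masses are non-increasing, so $\mu(A_{v,i})\le\mu(U_v)/i$. The set in the statement is independent in $F_v$, so it was a candidate for $A_{v,i}$.

(b) Let $\gamma=1/(5R^3)$, and let $\deg_c(u)$ be the total cost of the edges at $u$ in $H[U_v]$. List the non-isolated nodes of $H[U_v]$ as $u_1,u_2,\dots$ in non-increasing order of $\deg_c$. A \emph{labeling} assigns each node to one of $R$ classes or to none. It is \emph{valid} if no edge of $F_v$ lies inside a class. Call $u_j$ \emph{bad} if it lies in a class and its edges to earlier nodes of that class cost more than $\gamma\deg_c(u_j)$. This depends only on the labels of $u_1,\dots,u_j$.

Fix a labeling of $u_1,\dots,u_j$ with more than $\gamma j$ bad nodes. For it to be valid, all $s$ samples of each bad node must miss that node's edges to earlier nodes of its class. The samples are independent, so this has probability at most
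\[
(1-\gamma)^{s\gamma j}\le e^{-\gamma^2sj}\le\Big(\frac{\gamma}{2(R+1)}\Big)^j.
\]
There are $(R+1)^j$ labelings of $u_1,\dots,u_j$, and $\sum_{j\ge1}(\gamma/2)^j\le\gamma$. So with probability at least $1-\gamma$, every valid labeling has at most $\gamma j$ bad nodes among the first $j$, for all $j$.

Suppose this holds, and consider the valid labeling given by the classes $A_{v,i}$. Since $\deg_c(u_j)$ is non-increasing, summation by parts gives
\[
\sum_{u\text{ bad}}\deg_c(u)\le\gamma\sum_u\deg_c(u)=2\gamma\,c(U_v).
\]
Charge each edge inside a class to its later endpoint. A bad node is charged at most $\deg_c(u)$, and any other node at most $\gamma\deg_c(u)$. The total is at most $4\gamma\,c(U_v)$. In the exceptional event the total is at most $c(U_v)$. The expectation is thus at most $5\gamma\,c(U_v)=c(U_v)/R^3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:process}]
Define the energy and the entropy of $I$, and a potential, by
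\[
\Phi_1=\sum_{u\in I}w(u)m_uD_u,\qquad\Phi_2=\sum_{u\in I}w(u)m_u\log m_u,\qquad\Psi=\mu(I)-\frac{\Phi_1}4-\frac{\Phi_2}h,
\]
where $0\log0=0$. Always $\Psi\le\mu(I)$, and initially $\Psi\ge\frac34w(I)$.

Fix the state at the start of an iteration, and let $M=\mu(V(H))$. Primes denote values after Step~5. By \eqref{eq:inv}, a live node is marked with probability at most $2^h/(Rd)\le1/R^2$. It has a marked neighbor with probability at most $4/R\le1/2$, and two or more with probability at most $8/R^2$. In particular, for every set $X$,
\begin{equation}\label{eq:hit}
\E\sum_{v\text{ marked}}\mu(X\cap U_v)\le\frac{4\mu(X)}R .
\end{equation}

\emph{Gain.} A live node $v$ joins $S$ with probability at least $\frac{m_v}{Rd}\cdot\frac12\cdot\frac12$. So $w(S)$ grows by at least $M/(4Rd)$ in expectation.

\emph{Mass.} Condition on the marks and the classes. A node in a class has $\E[m'_u]=m_u$. An unmarked node with no marked neighbor has $m'_u=m_u$. All other nodes have $m'_u=0$. So no multiplier increases in expectation. A live node of the last kind is marked, or has two marked neighbors, or lies in some $U_v$ but in no class. By Lemma~\ref{lem:classes}(a) with $i=R$, the nodes of $I\cap U_v$ in no class have mass at most $\mu(U_v)/R$. With \eqref{eq:hit},
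\[
\E[\mu'(I)]\ge\mu(I)-\frac{(1+8+4)M}{R^2}.
\]

\emph{Energy.} Under the same conditioning, consider an edge $ux$. If $u$ and $x$ lie in the same class $A_{v,i}$, then $\E[m'_um'_x]=4i^2m_um_x$. If they lie in different classes of the same $v$, then $m'_um'_x=0$. In all other cases $m'_u$ and $m'_x$ are independent, so $\E[m'_um'_x]\le m_um_x$. By \eqref{eq:inv} we have $c(U_v)\le4d\,\mu(U_v)$. Hence Lemma~\ref{lem:classes}(b) and \eqref{eq:hit} give
\[
\E[\Phi_1']-\Phi_1\le\frac{4R^2}d\,\E\sum_{v,i}c(A_{v,i})\le\frac{16}R\,\E\sum_v\mu(U_v)\le\frac{64M}{R^2}.
\]

\emph{Entropy.} Given the classes, a node $u\in A_{v,i}$ has $\E[m'_u\log m'_u]=m_u\log m_u+m_u\log(4i^2)$. No other term of $\Phi_2$ increases. So $\E[\Phi_2']-\Phi_2\le\E\sum_v\xi_v$, where
\[
\xi_v=\sum_{i\le R}\mu(I\cap A_{v,i})\log(4i^2).
\]
Clearly $\xi_v\le\log(4R^2)\,\mu(I\cap U_v)$. Summation by parts and Lemma~\ref{lem:classes}(a) also give
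\[
\xi_v\le\mu(U_v)\Big(2+\sum_{i\ge2}\frac2i\log\frac i{i-1}\Big)\le\mu(U_v)\Big(2+\sum_{i\ge2}\frac3{i(i-1)}\Big)=5\mu(U_v).
\]
By \eqref{eq:hit}, $\E[\Phi_2']-\Phi_2\le\frac1R\min\{20M,\ 4\log(4R^2)\mu(I)\}$.

\emph{Step 6.} A node $u\in I$ contributes $w(u)m_u\big(1-D_u/4-(\log m_u)/h\big)$ to $\Psi$. If a live node is removed in Step~6, this contribution was negative and becomes $0$. For the other nodes, $D_u$ can only decrease. So Step~6 does not decrease $\Psi$.

Altogether, the expected decrease of $\Psi$ in the iteration is at most
\begin{equation}\label{eq:drop}
\frac{29M}{R^2}+\frac1{Rh}\min\{20M,\ 4\log(4R^2)\,\mu(I)\}.
\end{equation}
Let $M_t$ be the total mass after $t$ iterations. The bound on the gain gives $\sum_{t=0}^{T-1}\E[M_t]\le4Rda$. Since $M_0=w(V(H))$ and $\E[M_t]$ is non-increasing, \eqref{eq:total} follows. Summing the expectation of \eqref{eq:drop} over the iterations, and using that $\E[\mu(I)]\le w(I)$ at all times, gives \eqref{eq:survive}.
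\end{proof}

\subsection{Proofs for Section~\ref{sec:global}}
\label{app:global}

We use two published facts. For matrices, $\ip AB=\operatorname{Tr}(A^{\mathsf T}B)$ and $\|A\|$ is the operator norm.

\paragraph{Matrix multiplicative weights~\cite{AK16}.} Let $L_1,\dots,L_N$ be symmetric matrices of order at most $n$ with $\|L_t\|\le1$, and let $0<\eta\le1$. Let $P_t$ be $\exp(-\eta\sum_{i<t}L_i)$ divided by its trace. Then every $P\succeq0$ of trace $1$ satisfies
\begin{equation}\label{eq:regret}
\sum_{t\le N}\ip{L_t}{P_t-P}\le\eta N+\frac{\ln n}\eta .
\end{equation}

\paragraph{Random projections~\cite{Ach03}.} Let $\Pi$ have $\ell$ columns and independent uniform $\pm1$ entries. For a fixed row vector $x$ and $0<\eps<1$, the quantity $\|x\Pi\|^2/\ell$ is within a factor $1\pm\eps$ of $\|x\|^2$, except with probability $2e^{-\Omega(\eps^2\ell)}$.

\begin{proof}[Proof of Lemma~\ref{lem:vector}]
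Assume $H$ is nonempty. Round each weight up to a power of four, $\omega_u$, and let $\sigma=\sum_u\omega_u\le4\mu(V(H))$. Call a matrix $Y\succeq0$ indexed by $V(H)$ \emph{feasible} if
\[
Y_{uu}\le1\ \text{ for every node }u,\qquad rY_{uv}+Y_{uu}+Y_{vv}\le1\ \text{ for every edge }uv.
\]
Write these constraints as $\ip{C_u}Y\le1$ and $\ip{C_{uv}}Y\le1$, with symmetric $C_u$ and $C_{uv}$. Let $\val(Y)=\sum_u\omega_uY_{uu}$, and let $Y^*$ be feasible with maximum value $\val^*\le\sigma$.

We will compute vectors, one per node, whose Gram matrix $Y$ is always feasible, and which with probability at least $1-1/r$ satisfies
\begin{equation}\label{eq:near}
\val(Y)\ge\val^*-4\sigma/r.
\end{equation}

\emph{Why this suffices.} Let $U=\{u:Y_{uu}\ge3/4\}$, and let $y_u$ be the normalized vector of $u$. An edge inside $U$ has $Y_{uv}\le-1/(2r)$. The vectors have length at most $1$, so (a) follows.

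For (b), let $I'=I\setminus U$. Define $x_u=\sqrt r/2$ for $u\in I'$, and $x_u=-1/(2\sqrt r)$ otherwise. For an edge $uv$, the value $\ip{C_{uv}}{xx^{\mathsf T}}$ is $1/(4r)$ if one endpoint is in $I'$, and $1/4+1/(2r)$ if neither is. So $Y'=(1-\frac1r)Y+\frac1rxx^{\mathsf T}$ satisfies the edge constraints. Its diagonal is at most $\frac34+\frac14$ on $I'$ and at most $1$ elsewhere, so it is feasible. Therefore
\[
\val^*\ge\val(Y')\ge\val(Y)-\sigma/r+\omega(I')/4.
\]
Under \eqref{eq:near}, this gives $\mu(I')\le20\sigma/r\le80\mu(V(H))/r$. The failure of \eqref{eq:near} adds at most $\mu(V(H))/r$ to the expectation, which proves (b).

\emph{The solver.} Put $\delta=1/(8r^2)$, $\eta=1/(16r^3)$, $N=\lceil256r^6\ln n\rceil$ and $\Lambda=\operatorname{diag}(\omega_u^{-1/2})$. For each target $\tau\in\{\sigma/r,2\sigma/r,\dots,\sigma\}$, run the following loop for $t=1,\dots,N$. Return the candidate of largest value over all targets, or $Y=0$ if there is none.
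\begin{enumerate}
\item Let $P_t$ be as in \eqref{eq:regret} and $Y_t=\tau\Lambda P_t\Lambda$, so that $\val(Y_t)=\tau$. As explained below, compute vectors whose Gram matrix $\widehat Y$ w.h.p.\ satisfies
\begin{equation}\label{eq:sketch}
|\widehat Y_{uv}-(Y_t)_{uv}|\le\tfrac\delta2\big((Y_t)_{uu}+(Y_t)_{vv}\big)\quad\text{for all }u,v,\text{ including }u=v.
\end{equation}
\item Let $B_1=\{u:\widehat Y_{uu}>1\}$. Call an edge $e$ \emph{violated} if it has no endpoint in $B_1$ and $\ip{C_e}{\widehat Y}>1$. Compute a vertex cover $B_2$ of the violated edges, disjoint from $B_1$, and values $z_e\ge0$ on these edges, such that $\sum_{e\ni u}z_e\le\omega_u$ for all $u$ and $\omega(B_2)\le4\sum_ez_e$.
\item Let $\lambda=\sum_{u\in B_1\cup B_2}\omega_u\widehat Y_{uu}$. If $\lambda\le\sigma/r$, replace the vectors of $B_1\cup B_2$ by zero, record the result as a candidate, and leave the loop. Otherwise set
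\[
L_t=\frac1r\,\Lambda\Big(\sum_{u\in B_1}\omega_uC_u+\sum_ez_eC_e\Big)\Lambda .
\]
\end{enumerate}
Every candidate is feasible, because the constraint of an edge with a zero endpoint reduces to the constraint of its other endpoint. Also $\|L_t\|\le1$. Indeed, $|b^{\mathsf T}C_{uv}b|\le r(b_u^2+b_v^2)$ for every vector $b$, so the quadratic form of the matrix in parentheses is at most $r\sum_u\omega_ub_u^2$ in absolute value.

\emph{Correctness.} Suppose that \eqref{eq:sketch} holds throughout. If no target is at most $(1-\frac1r)\val^*$, then $\val^*<2\sigma/r$ and \eqref{eq:near} is trivial. Otherwise let $\tau$ be the largest such target, so that $\tau\ge\val^*-2\sigma/r$. A candidate for this $\tau$ has value at least $(1-\delta)\tau-\sigma/r\ge\val^*-4\sigma/r$. It remains to show that one is found.

Let $Y^\circ=(\tau/\val^*)Y^*$. Then $\ip C{Y^\circ}\le1-1/r$ for every constraint matrix $C$, and $P=\Lambda^{-1}Y^\circ\Lambda^{-1}/\tau$ has trace $1$. For $u\in B_1$, \eqref{eq:sketch} gives
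\[
\ip{C_u}{Y_t-Y^\circ}\ge(1-\delta)\widehat Y_{uu}-\Big(1-\frac1r\Big)\widehat Y_{uu}\ge\frac{\widehat Y_{uu}}{2r}.
\]
The endpoints of a violated edge $e$ have diagonal entries at most $2$ in $Y_t$. So each of the three entries in its constraint has error at most $2\delta$, and
\[
\ip{C_e}{Y_t-Y^\circ}\ge\frac1r-2\delta(r+2)\ge\frac1{2r}.
\]
Hence every iteration that finds no candidate satisfies
\[
\ip{L_t}{P_t-P}\ge\frac1{r\tau}\cdot\frac1{2r}\Big(\sum_{u\in B_1}\omega_u\widehat Y_{uu}+\frac{\omega(B_2)}4\Big)\ge\frac{\lambda}{8r^2\tau}>\frac1{8r^3}=2\eta .
\]
If all $N$ iterations were of this kind, \eqref{eq:regret} would give $N<(\ln n)/\eta^2$, contrary to the choice of $N$.

\emph{Implementing Step 2.} We use the standard doubling procedure. Start with $z_e=2^{-\lceil\log n\rceil}$ on all violated edges. In each round, nodes with $\sum_{e\ni u}z_e\ge\omega_u/2$ enter $B_2$, and then edges with no endpoint in $B_2$ double their value. The sum at $u$ never exceeds $\omega_u$, so all violated edges are covered after $O(\log n)$ rounds. Moreover $\omega(B_2)\le2\sum_u\sum_{e\ni u}z_e=4\sum_ez_e$.

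\emph{Implementing Step 1.} The matrix $X=-\frac\eta2\sum_{i<t}L_i$ is supported on the diagonal and the edges of $H$. Each node knows its own row, and $\|X\|\le\eta N=\polylog n$. The rows $f_u$ of $e^X$ have Gram matrix $e^{2X}$, which is proportional to $P_t$, and they have length at least $e^{-\|X\|}$.

Let $\eps=\delta/100$. A Taylor polynomial $p$ of degree $O(\eta N+\log\frac1\eps)$ satisfies $\|p(X)-e^X\|\le\eps e^{-\|X\|}$. So the rows $\tilde f_u$ of $p(X)$ satisfy $\|\tilde f_u-f_u\|\le\eps\|f_u\|$. Each node draws its own row of a fresh sign matrix $\Pi$ with $\ell=O(\eps^{-2}\log n)$ columns. The nodes compute the rows $\hat f_u$ of $p(X)\Pi$ by repeated multiplication with $X$, where one multiplication sends $\ell$ numbers over each edge.

W.h.p.\ the projection preserves all the squared lengths $\|\tilde f_u\pm\tilde f_v\|^2$ within a factor $1\pm\eps$. By polarization, $\ip{\hat f_u}{\hat f_v}/\ell$ then differs from $\ip{f_u}{f_v}$ by at most $2\eps(\|f_u\|^2+\|f_v\|^2)$. Therefore
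\[
\widehat Y_{uv}=\frac{\tau\,\ip{\hat f_u}{\hat f_v}}{\sqrt{\omega_u\omega_v}\,\sum_{u'}\|\hat f_{u'}\|^2}
\]
satisfies \eqref{eq:sketch}. (If the denominator vanishes, take $\widehat Y=0$.) By a union bound, \eqref{eq:sketch} holds in all of the at most $rN$ iterations with probability at least $1-1/r$.

The sum in the denominator, $\lambda$, and the values of the candidates are aggregated over the tree. The $\omega_u$ are powers of four and the $z_e$ are powers of two, so the entries of $X$ have a common denominator of $O(\log n)$ bits. All transmitted numbers are thus rationals of $\polylog n$ bits and are sent exactly. The solver takes $\polylog n$ rounds in total.
\end{proof}

\begin{proof}[Proof of Observation~\ref{obs:hard}]
Under the Unique Games Conjecture, there is $c>0$ such that for every large constant $\Delta$, approximating maximum independent set within $c\Delta/\log^2\Delta$ is NP-hard under randomized reductions~\cite{AKS11}.

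Suppose a distributed algorithm as in the statement exists. As $\Delta$ is constant, the \emph{transcript} of a node, consisting of its input and all the messages it has sent and received, has $\polylog n$ bits. Given all transcripts so far, the private random strings of the nodes are independent, and the law of each depends only on that node's transcript. So the law of a node's next messages, or of its output, is a function of its own transcript. We can tabulate these laws, to inverse-polynomial accuracy in total variation, in size $2^{\polylog n}$. The algorithm is then simulated by randomized circuits of size $2^{\polylog n}$. Composing with the reduction, amplifying, and fixing the random bits gives circuits of this size for NP, a contradiction.
\end{proof}

\end{document}
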